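# Simple Quadratic Models and the Optimal Anytime Rate for Convex Minimization: Tridiagonal Suffices, Diagonal Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which sparsity patterns of a positive definite model Hessian allow a trust region or line search method to guarantee the optimal rate $O(1/k^2)$ at every iteration on smooth convex functions. The answer depends on the number $c$ of connected components of the sparsity graph. The best constant in this rate lies between multiples of $c^{1/5}/(1+\ln c)^2$ and $c^2$. Hence tridiagonal models attain the rate with a constant independent of the dimension, and diagonal models do not. More precisely, no method with diagonal models has a dimension-free guarantee $O(k^{-s})$ at every iteration with $s>9/5$, even if it is adaptive and randomized. The same barrier holds at a prescribed final iteration if the iterates stay in the initial level set, as they do under the usual monotone and non-monotone rules.

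**Keywords-** *complexity lower bound, diagonal scaling, non-monotone strategy, simple quadratic model, trust region method*

## I. INTRODUCTION

We study the problem

$$\min_{x\in R^n} f(x), \qquad (1)$$

where $f$ is convex, its gradient is $L$-Lipschitz, and a minimizer $x_*$ lies within distance $R$ of the initial point $x_0$. Write $g_k=\nabla f(x_k)$ and $f_*=f(x_*)$. A trust region method obtains its trial step from the sub-problem

$$\min\ g_k^Td+\tfrac12 d^TB_kd \quad \text{s.t.}\quad \|d\|\le\Delta_k . \qquad (2)$$

For large $n$ it is attractive to keep $B_k$ very simple. Shi and Sun [2] and Sun et al. [3] use positive diagonal matrices; see also [4]. Yang and Zhou [1] use a multiple of the identity, together with a self-adaptive radius and a line search. Such models are commonly paired with a non-monotone test, which compares the trial value with a maximum of earlier values [5], an average of them [6], or a combination of the maximum and the current value [7].

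These methods converge globally, but this does not tell us how much is lost by simplifying the model. The benchmark is Nesterov's bound $f(x_k)-f_*=O(LR^2/k^2)$ [8]. It holds at every iteration, and it is optimal in high dimension [9].

Scalar models give gradient descent, for which much is now known. Stepsizes fixed in advance give the rate $N^{-1.271\ldots}$ at a prescribed iteration $N$ [10], and $k^{-1.119\ldots}$ at all iterations [11]. Lower bounds for such schedules were proved in [12-15], and the first exponent is optimal among them. Adaptive and random stepsizes escape these lower bounds [16, 17]. A diagonal model has far more freedom, since it chooses $n$ stepsizes at each iteration. To our knowledge, the only lower bound available for the whole class of adaptive diagonal methods is the general one of order $k^{-2}$.

The purpose of this paper is to decide which sparse models can match Nesterov's bound. Let the matrices $B_k$ be positive definite, with a sparsity graph that has $c$ connected components, and count every trial point as one iteration. We prove three results.

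1. There is a method with this pattern that stays in the initial level set and satisfies $f(x_k)-f_*\le 25(c+1)^2LR^2/(k+1)^2$ for all $k$.
2. If $c\ge300(N+1)$, every method with this pattern that stays in the initial level set has worst-case error $\Omega(LR^2/N^{9/5})$ after $N$ iterations. Without any acceptance rule, the exponent $9/5$ still limits dimension-free guarantees for diagonal models that hold at every iteration.
3. A family of patterns admits a uniform $O(LR^2/k^2)$ guarantee at every iteration if and only if $c$ is bounded on the family.

The lower bound is the main contribution. Like the bounds in [9, 18], it uses a maximum of affine functions with staggered offsets, smoothed as in [18]. Its mechanism is different, because all our hard functions share one minimizer, which may be disclosed to the method. What is costly is to find points where the signs of the gradient permit many coordinates to move towards it.

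The upper bound is assembled from known ideas. These are Toint's construction of sparse positive definite secant matrices [19], the potential functions of [8, 20], and tests on the sign of an inner product between gradient and momentum [21-23].

Section 2 defines the class of methods and describes the accelerated method. Section 3 proves the bounds, and Section 4 lists what remains open.

## II. TRUST REGION METHODS WITH SPARSE QUADRATIC MODELS

Let $G$ be a graph on $\{1,\ldots,n\}$ with $c$ connected components. Let $\mathcal B(G)$ be the set of symmetric positive definite matrices with $B_{ij}=0$ whenever $i\ne j$ are not adjacent. Diagonal models have $c=n$, and tridiagonal models have $c=1$.

A *model step* at $x$ is a vector

$$d=-B^{-1}\nabla f(x),\qquad B\in\mathcal B(G). \qquad (3)$$

If $B_k\in\mathcal B(G)$, the solution of (2) is $-(B_k+\lambda I)^{-1}g_k$ for some $\lambda\ge0$, so it is a model step. So is every positive multiple of it tried by a line search.

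**Algorithm 2.1** (general $G$-method)

Step 1. Given $x_0$, set $\hat x_0=x_0$ and $k=0$. Evaluate $f$ and $\nabla f$ at $x_0$.

Step 2. Choose a model step $d_k$ at $x_k$, and set $\hat x_{k+1}=x_k+d_k$.

Step 3. Evaluate $f$ and $\nabla f$ at $\hat x_{k+1}$.

Step 4. Set either $x_{k+1}=\hat x_{k+1}$ or $x_{k+1}=x_k$. Increase $k$ by one and go to Step 2.

The choices in Steps 2 and 4 may be arbitrary measurable functions of all earlier evaluations, of $L$ and $R$, and of random numbers.

We call a method *level-preserving* if it always keeps $f(x_k)\le f(x_0)$. This holds whenever an accepted value may not exceed the largest value at the earlier iterates. In particular it holds for monotone rules, for the rules of [5-7] with any memory, and for the method of [1].

We call a method *sign-consistent* if Step 2 is replaced by the choice of any $d_k$ such that, for every $i$,

$$(d_k)_i(g_k)_i\le0,\qquad\text{and}\qquad (d_k)_i=0\ \text{ if }\ (g_k)_i=0. \qquad (4)$$

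This class contains all methods with diagonal models. It also contains coordinate descent, sign descent, diagonal AdaGrad [24], and the coordinate-wise masked momentum methods of [22] without weight decay.

We now describe the accelerated $G$-method. For a component $C$, let $w_C$ denote the vector that equals $w$ on $C$ and is zero elsewhere. Put $a_t=(t+4)/4$.

**Algorithm 2.2**

Step 1. If $g_0=0$, remain at $x_0$. Otherwise set $x=x_0$, $w_0=0$, $\varepsilon_0=0$ and $t=0$.

Step 2. Set $y_t=x$ and unmark all components. If $t\ge1$, choose $\varepsilon_t>0$ such that

$$a_t\varepsilon_t\le \frac{2^{-t}\|g_0\|}{4L},\qquad \big(\|\nabla f(y_t)\|+L\|w_t\|\big)\varepsilon_t+\frac L2\varepsilon_t^2\le \frac{2^{-t}\|g_0\|^2}{2L}. \qquad (5)$$

Step 3. While some unmarked component $C$ satisfies $\nabla f(x)^T(w_t)_C<0$, do the following. Mark $C$, choose a model step $d$ at $x$ with $\|d-(w_t)_C/a_t\|\le\varepsilon_t/c$, and replace $x$ by $x+d$.

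Step 4. Let $g=\nabla f(x)$, and let $\Pi$ be the coordinate projection onto the marked components. Replace $x$ by $x-g/L$ and set

$$w_{t+1}=w_t-\frac{\Pi w_t}{a_t}-\frac{(a_t-1)g}{L}. \qquad (6)$$

Increase $t$ by one and go to Step 2.

Each replacement of $x$ is one iteration of Algorithm 2.1. By *cycle $t$* we mean $y_t$ together with the iterates that Step 3 produces from it. A cycle contains at most $c+1$ iterates.

## III. CONVERGENCE ANALYSIS

Throughout this section $L,R>0$ are fixed, and the objective functions satisfy the following assumptions.

(H1) $f$ is convex and $\nabla f$ is $L$-Lipschitz on $R^n$.

(H2) $f$ has a minimizer $x_*$ with $\|x_0-x_*\|\le R$.

We first analyze Algorithm 2.2. The next lemma, which is essentially Toint's observation [19], shows that its Step 3 is well defined.

**Lemma 3.1.** Let $g=\nabla f(x)$. If $s$ is supported on one component $C$ and $g^Ts<0$, then there are model steps at $x$ arbitrarily close to $s$.

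**Proof.** After a small perturbation we may assume that $s_i\neq0$ for all $i\in C$. On the coordinates in $C$, put $\Sigma=\mathrm{diag}(s_i)$ and

$$M=\mathrm{diag}(-s_ig_i)+\mu\Lambda,$$

where $\Lambda$ is the graph Laplacian of $C$. The matrix $\Lambda$ is positive semidefinite, and its kernel is spanned by the all-ones vector $\mathbf 1$. Since $\mathbf 1^TM\mathbf 1=-g^Ts>0$, the matrix $M$ is positive definite for large $\mu$.

Let $B$ equal $\Sigma^{-1}M\Sigma^{-1}$ on $C$ and $\mu I$ on the other components. Then $B\in\mathcal B(G)$, and on $C$ we have $Bs=\Sigma^{-1}M\mathbf 1=-g$. So $-B^{-1}g$ equals $s$ on $C$ and tends to zero elsewhere as $\mu\to\infty$. ∎

Write $F=f-f_*$.

**Lemma 3.2.** Let $\bar x$ be the last iterate of cycle $t$. Put $a=a_t$, $w=w_t$ and $y'=\bar x-\Pi w/a$. Then $\|y'-y_t\|\le\varepsilon_t$, and

$$a^2F(y_{t+1})+\tfrac L2\|w_{t+1}\|^2\le a^2F(y')+\tfrac L2\|w\|^2, \qquad (7)$$

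$$a^2F(y_{t+1})+\tfrac L2\|y_{t+1}+w_{t+1}-x_*\|^2\le (a^2-a)F(y')+\tfrac L2\|y'+w-x_*\|^2. \qquad (8)$$

Moreover, every iterate $x$ of cycle $t$ satisfies

$$F(x)\le F(y_t)+\tfrac L2\big(\|w\|/a+\varepsilon_t\big)^2. \qquad (9)$$

**Proof.** The errors in Step 3 add up to at most $\varepsilon_t$, which gives the first claim. A model step $d$ has a nonpositive inner product with the gradient, so it raises $f$ by at most $\frac L2\|d\|^2$. The vectors $w_C$ are mutually orthogonal, so the steps of Step 3 satisfy $(\sum\|d\|^2)^{1/2}\le\|w\|/a+\varepsilon_t$. This proves (9).

Let $g=\nabla f(\bar x)$. Since Step 3 has ended,

$$g^T(I-\Pi)w\ge0. \qquad (10)$$

By (H1), $f(y_{t+1})\le f(z)+g^T(\bar x-z)-\|g\|^2/(2L)$ for every $z$. The choices $z=y'$ and $z=x_*$ give

$$F(y_{t+1})\le F(y')+\frac{g^T\Pi w}{a}-\frac{\|g\|^2}{2L}, \qquad (11)$$

$$F(y_{t+1})\le g^T\Big(y'+\frac{\Pi w}{a}-x_*\Big)-\frac{\|g\|^2}{2L}. \qquad (12)$$

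From (6),

$$\Pi w_{t+1}=(1-1/a)\,\Pi(w-ag/L),\qquad (I-\Pi)w_{t+1}=(I-\Pi)\big(w-(a-1)g/L\big).$$

Using $a\ge1$ and (10), we get

$$\|w_{t+1}\|^2\le\|w\|^2-\frac{2a}{L}g^T\Pi w+\frac{a^2}{L^2}\|g\|^2 .$$

Together with (11), this is (7).

Finally, add $a^2-a$ times (11) to $a$ times (12), and use (10):

$$a^2F(y_{t+1})\le(a^2-a)F(y')+a\,g^T(y'+w-x_*)-\frac{a^2\|g\|^2}{2L}.$$

Since $y_{t+1}+w_{t+1}=y'+w-ag/L$, this is (8). ∎

**Theorem 3.3.** Under (H1) and (H2), Algorithm 2.2 is level-preserving, and for all $k\ge0$,

$$f(x_k)-f_*\le\frac{25(c+1)^2LR^2}{(k+1)^2}. \qquad (13)$$

**Proof.** We may assume $g_0\ne0$. Define

$$\Phi_t(y)=(2a_t^2-a_t)F(y)+\tfrac L2\|w_t\|^2+\tfrac L2\|y+w_t-x_*\|^2 .$$

Since $2a_{t+1}^2-a_{t+1}\le2a_t^2$, adding (7) and (8) gives $\Phi_{t+1}(y_{t+1})\le\Phi_t(y')$.

The function $\sqrt F$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla f\|^2\le2LF$. Minkowski's inequality therefore gives

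$$\sqrt{\Phi_{t+1}(y_{t+1})}\le\sqrt{\Phi_t(y_t)}+\sqrt L\,a_t\varepsilon_t .$$

We have $\Phi_0(y_0)\le LR^2$. Also $\sum_t a_t\varepsilon_t\le R/4$, by (5) and $\|g_0\|\le LR$. By (9), every iterate $x$ of cycle $t$ satisfies

$$a_t\sqrt{F(x)}\le\sqrt{\Phi_t(y_t)}+\sqrt L\,a_t\varepsilon_t\le\tfrac54\sqrt L\,R .$$

Thus $F(x)\le25LR^2/(t+4)^2$. If $x_k$ belongs to cycle $t$, then $k+1\le(c+1)(t+1)$, and (13) follows.

For the level set, put

$$Q_t=F(y_t)+\frac{L\|w_t\|^2}{2a_t^2},\qquad \eta_t=\frac{2^{-t}\|g_0\|^2}{2L}.$$

Cycle $0$ consists of $x_0$ alone and $w_1=0$, so $Q_1\le F(x_0)-\|g_0\|^2/(2L)$. For $t\ge1$, (5) and (7) give $Q_{t+1}\le Q_t+\eta_t$, while (5) and (9) give $F(x)\le Q_t+\eta_t$ throughout cycle $t$. Since $\sum_{t\ge1}\eta_t=\|g_0\|^2/(2L)$, all iterates satisfy $F(x)\le F(x_0)$. ∎

We turn to the lower bound. Fix an integer $q\ge3$ and set

$$m=q^2,\qquad p=q^3,\qquad \sigma=30p,\qquad W=2q^3\sigma=60q^6. \qquad (14)$$

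The variables form $p$ groups. Group $j$ consists of $u_j$ and $v_{j,1},\ldots,v_{j,m}$, and the symbol $v_{j,m+1}$ stands for the constant $0$. Let $\xi_{j,i}$ be independent exponential random variables with mean $2p$, and put

$$S_{j,i}=\sum_{l=1}^i(3+\xi_{j,l}),\qquad 0\le i\le m+1 .$$

Define the *pieces* $\ell_{j,i}$ and the *walls* $\omega_{j,i}$ by

$$\ell_{j,i}(x)=W-u_j-v_{j,i}-S_{j,i}\qquad(1\le i\le m+1),$$

$$\omega_{j,i}(x)=u_j/q-v_{j,i}-i\sigma\qquad(1\le i\le m).$$

The zero function is counted as one further piece. Let $\psi$ be the maximum of all pieces, and let $\Psi(x)=\min_z\{\psi(z)+\frac12\|x-z\|^2\}$ be its Moreau envelope. The hard problem is

$$f(x)=\Psi(x)+\frac12\sum_{j=1}^p\sum_{i=1}^m\big(\omega_{j,i}(x)\big)_+^2,\qquad x_0=0. \qquad (15)$$

The idea is as follows. To reduce $f$ substantially, every $u_j$ must pass $m$ walls. Passing them at moderate function values requires raising the $v_{j,i}$, and this can never be undone. It brings new pieces with unknown offsets to the top of the group. The variable $u_j$ can advance only when a piece of its group is nearly maximal among all groups, and an evaluation uncovers new pieces in at most two groups on average. So the number of evaluations is of order $pm=q^5$, whereas Nesterov's method needs only $O(q^{9/2})$.

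Call a piece $\ell$ *visible* at $x$ if $\ell(x)\ge\psi(x)-2$.

**Lemma 3.4.** The function (15) satisfies (H1) and (H2) with $L=3$ and $R^2=2pW^2$. We have $f_*=0$, $f(0)\le W$ and $f\ge\psi-1$. Moreover:

(a) Near $x$, the function $\Psi$ equals the Moreau envelope of the maximum of the pieces visible at $x$.

(b) $\partial f/\partial v_{j,i}\le0$ everywhere. This derivative is nonzero if $\omega_{j,i}>0$. It is zero if $\omega_{j,i}\le0$ and $\ell_{j,i}$ is not visible.

(c) If $\partial f/\partial u_j<0$, then some piece of group $j$ is visible.

**Proof.** The envelope $\Psi$ is convex with a $1$-Lipschitz gradient. Since $\psi$ is nonnegative and $\sqrt2$-Lipschitz, we have $\max\{0,\psi-1\}\le\Psi\le\psi$. The wall term is convex, and its gradient is $2$-Lipschitz because

$$\sum_{i=1}^m(u_j/q-v_{j,i})^2\le2\Big(u_j^2+\sum_{i=1}^mv_{j,i}^2\Big).$$

The point with $u_j=W$ and $v_{j,i}=W/q$ has value $0$ and squared norm $2pW^2$. This proves the first assertions.

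Let $z=x-\nabla\Psi(x)$ be the proximal point. Then $\nabla\Psi(x)$ is a convex combination of the gradients of the pieces that are maximal at $z$. Any two gradients of pieces have inner product in $[0,2]$, so $0\le\ell(x)-\ell(z)\le2$ for every piece $\ell$. If $\ell$ is maximal at $z$, it follows that

$$\ell(x)\ge\ell(z)=\psi(z)\ge\psi(x)-2 .$$

Hence $\nabla\Psi(x)$ is a convex combination of gradients of visible pieces. Differentiating (15) now gives (b) and (c).

A piece that is not visible at $x$ is not visible near $x$ either. Deleting it therefore leaves the optimality condition for the proximal point intact near $x$. This proves (a). ∎

In the next three lemmas, a sign-consistent method is applied to (15). Let $\tau_j(k)-1$ be the largest $i\le m$ such that $\partial f/\partial v_{j,i}$ is nonzero at one of $x_0,\ldots,x_k$. Put $\tau_j(k)=1$ if there is no such $i$, and put $\tau_j(-1)=1$.

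By (4) and Lemma 3.4(b), each $v_{j,i}$ is nondecreasing along the iterates, and

$$v_{j,i}=0\ \text{ at }\hat x_k\text{ and at }x_k,\qquad\text{for all } i\ge\tau_j(k-1). \qquad (16)$$

Since $S_{j,i+1}\ge S_{j,i}+3$, no piece $\ell_{j,i}$ with $i>\tau_j(k-1)$ is visible at $\hat x_k$.

Set $r_j(-1)=0$. We say that group $j$ is *exposed at time $k$* if some $\ell_{j,i}$ with $i>r_j(k-1)$ is visible at $\hat x_k$. In that case put $r_j(k)=\tau_j(k-1)$, and otherwise put $r_j(k)=r_j(k-1)$. Then $r_j$ is nondecreasing and $r_j(k)\le\tau_j(k-1)$. Every iterate is one of the trial points evaluated so far, so

$$\text{if }\ell_{j,i}\text{ is visible at one of }x_0,\ldots,x_k,\text{ then } i\le r_j(k). \qquad (17)$$

Let $\nu_k$ be the number of groups exposed at time $k$.

**Lemma 3.5.** For every $k\ge0$, we have $\mathbb E\,\nu_k\le2$.

**Proof.** Condition on the random numbers of the method. We follow an observer who knows more than the method does. Just before the evaluation at $\hat x_k$, write $r_j=r_j(k-1)$ and $\tau_j=\tau_j(k-1)$. We maintain the following invariant.

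The observer knows all earlier evaluations, all $r_j$ and $\tau_j$, and all $\xi_{j,i}$ with $i\le\tau_j$ and $i\ne r_j+1$. For each $j$ with $r_j<\tau_j$, the observer also knows a number $b_j\ge0$. Conditionally on everything the observer knows, the variables

$$Z_j=\xi_{j,r_j+1}-b_j\quad(r_j<\tau_j)\qquad\text{and}\qquad \xi_{j,i}\quad(i>\tau_j)$$

are independent and exponential with mean $2p$.

The invariant holds at $k=0$ with $b_j=0$. Assume it holds at time $k$. The observer knows $\hat x_k$ and all pieces with $i\le r_j$. A group with $r_j=\tau_j$ cannot be exposed. For any other group,

$$\max_{r_j<i\le\tau_j}\ell_{j,i}(\hat x_k)=A_j-Z_j,$$

where $A_j$ is known. Put $\psi_k=\psi(\hat x_k)$. The group is exposed exactly when $Z_j\le A_j-\psi_k+2$.

First reveal $\psi_k$. If it equals one of the $A_j-Z_j$, reveal that index too; it is almost surely unique. For each remaining $j$, this only imposes the condition $Z_j>A_j-\psi_k$. The exponential distribution is memoryless, so the variables $Z_j-(A_j-\psi_k)_+$ are again independent and exponential with mean $2p$. Exposure requires such a variable to be at most $2$, which has probability at most $1/p$. Thus $\mathbb E\,\nu_k\le1+p\cdot(1/p)=2$.

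To restore the invariant, reveal which groups are exposed, together with their $Z_j$. For each unexposed group with $r_j<\tau_j$, add $(A_j-\psi_k+2)_+$ to $b_j$. The new excesses are again independent exponentials.

The observer now knows every piece visible at $\hat x_k$. By Lemma 3.4(a), this determines the evaluation at $\hat x_k$, and hence $x_k$ and all $\tau_j(k)$. Finally, reveal the $\xi_{j,i}$ with $\tau_j(k-1)<i\le\tau_j(k)$ and $i\ne r_j(k)+1$. Set $b_j=0$ if $r_j(k)+1$ lies in this range. The invariant then holds at time $k+1$. ∎

To measure the progress of group $j$, define

$$U_{j,i}=i\sigma-S_{j,i},\qquad V_j(k)=\max_{0\le i\le\tau_j(k)}U_{j,i},\qquad h_j(k)=\max_{1\le i\le m}\big(\omega_{j,i}(x_k)\big)_+ .$$

Note that $V_j(k)\ge0$, that $U_{j,i+1}\le U_{j,i}+\sigma$, and that

$$\sum_jh_j(k)^2\le2f(x_k). \qquad (18)$$

**Lemma 3.6.** Suppose that group $j$ is exposed at time $k_0$ and at none of the times $k_0+1,\ldots,k_1$, where $k_1\ge k_0$. Let $H=\max_{k_0\le k\le k_1}h_j(k)$. Then

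$$V_j(k_1)\le V_j(k_0-1)+2H+3\sigma. \qquad (19)$$

**Proof.** We drop the index $j$. Put $r=\tau(k_0-1)$ and $V=V(k_0-1)$. By (17), only pieces with index at most $r$ are visible at $x_0,\ldots,x_{k_1}$.

Take any $k\in[k_0,k_1]$ at which $\tau$ increases, say from $t=\tau(k-1)$ to $t'=\tau(k)$. It suffices to show that $U_i\le V+2H+3\sigma$ for $t<i\le t'$. This is clear if $t'=r+1$, so let $t'\ge r+2$.

At $x_k$, the derivative with respect to $v_{t'-1}$ is nonzero, but $\ell_{t'-1}$ is not visible. By Lemma 3.4(b) and (16),

$$u(x_k)/q>(t'-1)\sigma. \qquad (20)$$

Since $v_t(x_k)=0$, we get $H\ge\omega_t(x_k)\ge(t'-1-t)\sigma$. Hence $U_i\le U_t+H+\sigma$ for $t<i\le t'$. It remains to prove

$$U_t\le V+H+2\sigma. \qquad (21)$$

This is clear if $t\le r+1$, so let $t\ge r+2$. Then $\tau$ first took the value $t$ at some time $k'\in[k_0,k-1]$. Inequality (20), applied at time $k'$, gives $u(x_{k'})/q>(t-1)\sigma$.

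At $x_{k-1}$, both $v_t$ and $\partial f/\partial v_t$ vanish, so $u(x_{k-1})/q\le t\sigma$. By (20), the variable $u$ increases from $x_{k-1}$ to $x_k$. By (4) and Lemma 3.4(c), some piece $\ell_s$ of the group is visible at $x_{k-1}$, and $s\le r$. The inequality $\ell_s(x_{k-1})\ge\ell_t(x_{k-1})-2$ and the monotonicity of $v_s$ give

$$v_s(x_{k'})\le v_s(x_{k-1})\le S_t-S_s+2 .$$

Therefore

$$H\ge\omega_s(x_{k'})\ge(t-1-s)\sigma-(S_t-S_s)-2=U_t-U_s-\sigma-2 .$$

Since $U_s\le V$ and $\sigma\ge2$, this proves (21). ∎

**Lemma 3.7.** Let $60(N+1)\le q^5$. Suppose that the numbers $\beta_0\ge\cdots\ge\beta_N>0$ satisfy

$$\mathbb E f(x_k)\le\beta_k^2\quad(0\le k\le N),\qquad \sum_{k=0}^N\beta_k\le(N+1)\sqrt W .$$

Then, with probability at least $2/3$, we have $f(x_k)\ge W/4$ for all $k\le N$.

**Proof.** Before group $j$ is first exposed, none of its pieces is visible at an iterate. During this time $u_j\le0$ and none of its walls is positive, so $\tau_j=1$ and $V_j\le\sigma$.

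Split the remaining times up to $N$ into intervals $[k_0,k_1]$ as in Lemma 3.6, one for each exposure. Since $2h\le\beta+h^2/\beta$ and the $\beta_k$ are nonincreasing, on each interval

$$2H\le\beta_{k_0}+\sum_{k=k_0}^{k_1}\frac{h_j(k)^2}{\beta_k}.$$

Sum (19) over all intervals and groups, and use (18):

$$\sum_jV_j(N)\le p\sigma+\sum_{k=0}^N\Big(\nu_k(\beta_k+3\sigma)+\frac{2f(x_k)}{\beta_k}\Big).$$

By Lemma 3.5 and $\sqrt W\le\sigma/2$,

$$\mathbb E\sum_jV_j(N)\le p\sigma+\sum_{k=0}^N(4\beta_k+6\sigma)\le p\sigma+8(N+1)\sigma. \qquad (22)$$

Now suppose that $f(x_k)<W/4$ for some $k\le N$. We claim that for every $j$,

$$V_j(N)+S_{j,m+1}\ge(m+1)\sigma. \qquad (23)$$

We may assume $S_{j,m+1}<(m+1)\sigma$. From $\ell_{j,m+1}(x_k)\le f(x_k)+1$ we get

$$u_j(x_k)>\tfrac34W-1-(m+1)\sigma\ge qm\sigma,$$

where the last step uses $q^3/2\ge q^2+2$. So at $x_k$, either $v_{j,m}>0$ or $\omega_{j,m}>0$. In both cases $\tau_j(k)=m+1$, which gives (23).

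Sum (23) over $j$ and apply Markov's inequality. By (22) and $\mathbb E S_{j,m+1}=(m+1)(3+2p)$,

$$\Pr\Big(\min_{k\le N}f(x_k)<\frac W4\Big)\le\frac1{m+1}+\frac{8(N+1)}{p(m+1)}+\frac{3+2p}{\sigma}\le\frac1{10}+\frac8{60}+\frac1{10}=\frac13 .$$

This proves the lemma. ∎

**Theorem 3.8.** Let $N\ge0$. Consider a $G$-method with $c\ge300(N+1)$, or a sign-consistent method with $n\ge300(N+1)$. The method may be randomized and may depend on $N$.

(i) If the method is level-preserving, there is a function satisfying (H1) and (H2) on which, with probability at least $2/3$,

$$\min_{0\le k\le N}f(x_k)-f_*\ge\frac{10^{-8}LR^2}{(N+1)^{9/5}}. \qquad (24)$$

(ii) Let the acceptance rule be arbitrary. Suppose that $e_0\ge\cdots\ge e_N>0$, and that $\mathbb Ef(x_k)-f_*\le e_kLR^2$ for all $k\le N$ and all functions satisfying (H1) and (H2). Then

$$\sum_{k=0}^N\sqrt{e_k}\ge10^{-4}(N+1)^{1/10}. \qquad (25)$$

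**Proof.** Let $q$ be the least integer with $q^5\ge60(N+1)$. Then $q\ge3$. Also $q^5\le253(N+1)$: this is clear for $q=3$, and for $q\ge4$ it follows from $q\le\frac43(q-1)$. So (15) has $q^5+q^3\le300(N+1)$ variables.

Assign these variables to distinct coordinates of $R^n$, and let $f$ be independent of the other coordinates. For a $G$-method, choose the coordinates in distinct components. The inverse of any $B\in\mathcal B(G)$ is block diagonal along the components. At a chosen coordinate $i$, a model step therefore has $d_i=-(B^{-1})_{ii}g_i$, where $(B^{-1})_{ii}>0$. In both cases the method acts as a sign-consistent method on (15).

By translating and rescaling, we may assume that $x_0=0$, $L=3$ and $R^2=2pW^2$. Then

$$\frac{W}{LR^2}=\frac1{360q^9}\ge\frac{1}{8\cdot10^6\,(N+1)^{9/5}}. \qquad (26)$$

For (i), we have $f(x_k)\le f(0)\le W$, so Lemma 3.7 applies with $\beta_k=\sqrt W$. By averaging, its conclusion holds for some fixed value of the $\xi_{j,i}$. Now (26) gives (24).

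For (ii), put $\beta_k=\sqrt{e_kLR^2}$. We claim that

$$\sum_{k=0}^N\beta_k\ge(N+1)\sqrt{W/6}.$$

If not, Lemma 3.7 applies and gives $\beta_N^2\ge\mathbb Ef(x_N)\ge W/6$. As the $\beta_k$ are nonincreasing, this is a contradiction. The claim and (26) give (25). ∎

The functions (15) have a common minimizer and a common optimal value, so the theorem remains true if these are given to the method. By Lemma 3.4(a), it also remains true if an evaluation returns any other local information, such as the Hessian where it exists.

**Corollary 3.9.** Let $s>9/5$. There is no constant $K$ such that, in every dimension, some sign-consistent method guarantees

$$\mathbb Ef(x_k)-f_*\le \frac{KLR^2}{(k+1)^{s}}\qquad\text{for all }k\ge0$$

under (H1) and (H2). In particular, no method with diagonal models has such a guarantee.

**Proof.** We may assume $s<2$. For $e_k=K(k+1)^{-s}$, the left side of (25) is $O((N+1)^{1-s/2})$. Since $1-s/2<1/10$, inequality (25) fails for large $N$. ∎

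**Theorem 3.10.** Let $\Gamma(G)$ be the infimum of the numbers $\Gamma$ for which some $G$-method, possibly randomized, guarantees

$$\mathbb Ef(x_k)-f_*\le\frac{\Gamma LR^2}{(k+1)^2}\qquad\text{for all }k\ge0$$

under (H1) and (H2). If $G$ has $c$ connected components, then

$$\frac{10^{-9}\,c^{1/5}}{(1+\ln c)^2}\le\Gamma(G)\le25(c+1)^2. \qquad (27)$$

Hence $\Gamma$ is bounded on a family of graphs if and only if the number of components is bounded on that family.

**Proof.** The upper bound is Theorem 3.3.

Taking $k=0$ and $f(x)=\frac L2\|x-x_*\|^2$ with $\|x_0-x_*\|=R$ shows that $\Gamma(G)\ge1/2$. This gives the lower bound for $c<300$.

For $c\ge300$, take $N+1=\lfloor c/300\rfloor\ge c/600$ and $e_k=\Gamma/(k+1)^2$ in (25). We obtain $\sqrt\Gamma\,(1+\ln c)\ge10^{-4}(c/600)^{1/10}$, and (27) follows. ∎

## IV. CONCLUSIONS

A family of sparse positive definite models supports Nesterov's guarantee at every iteration, with a uniform constant, exactly when its sparsity graphs have boundedly many components. For scalar and diagonal models, no update formula, radius rule, line search or non-monotone reference value can recover that guarantee. Adding one off-diagonal band is enough.

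Several questions remain open. We do not know whether the exponent $9/5$, or either power of $c$ in (27), is sharp. Our lower bound does not cover a method that may leave the initial level set freely and is judged only at one prescribed iteration. It also does not cover strongly convex functions, because it relies on variables that can move in one direction only.

## REFERENCES

[1] L. Yang, Q. Zhou, A non-monotone self-adaptive trust region method with line search based on simple quadratic models, International Journal of Recent Engineering Science, 2(3), 2015.

[2] Z. Shi, G. Sun, A diagonal-sparse quasi-Newton method for unconstrained optimization problem, J. Systems Sci. Math. Sci., 26(1), 2006, 101-112.

[3] Q. Sun, L. Duan, B. Cui, A nonmonotone trust region algorithm with simple quadratic models, J. Systems Sci. Math. Sci., 29, 2009.

[4] Q. Zhou, J. Chen, Z. Xie, A nonmonotone trust region method based on simple quadratic models, Journal of Computational and Applied Mathematics, 272, 2014, 107-115.

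[5] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal., 23(4), 1986, 707-716.

[6] H. Zhang, W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM Journal on Optimization, 14(4), 2004, 1043-1056.

[7] M. Ahookhosh, K. Amini, M. Peyghami, A nonmonotone trust-region line search method for large-scale unconstrained optimization, Applied Mathematical Modelling, 36(1), 2012, 478-487.

[8] Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Doklady Akademii Nauk SSSR, 269(3), 1983, 543-547.

[9] A. Nemirovsky, D. Yudin, Problem complexity and method efficiency in optimization (Wiley, New York, 1983).

[10] J. Altschuler, P. Parrilo, Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization, Mathematical Programming, 213, 2025, 1105-1118.

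[11] Z. Zhang, J. Lee, S. Du, Y. Chen, Anytime acceleration of gradient descent, arXiv:2411.17668.

[12] C.-E. Tsai, I. Fatkhullin, L. Zhang, N. He, Lower bounds for anytime acceleration of gradient descent, arXiv:2607.02053.

[13] J. Ma, Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418.

[14] Y. Ye, K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152.

[15] Y. Jeong, Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100.

[16] M. Divilkovskiy, Adaptive gradient descent breaks the silver rate, arXiv:2612.38130.

[17] B. Grimmer, K. Shu, A. Wang, On randomization in smooth convex optimization and beating the silver exponent, arXiv:2612.42935.

[18] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, Journal of Complexity, 31(1), 2015, 1-14.

[19] Ph. Toint, A note about sparsity exploiting quasi-Newton updates, Mathematical Programming, 21, 1981, 172-181.

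[20] A. Chambolle, Ch. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", Journal of Optimization Theory and Applications, 166(3), 2015, 968-982.

[21] B. O'Donoghue, E. Candès, Adaptive restart for accelerated gradient schemes, Foundations of Computational Mathematics, 15(3), 2015, 715-732.

[22] K. Liang, L. Chen, B. Liu, Q. Liu, Cautious optimizers: improving training with one line of code, arXiv:2411.16085.

[23] Yu. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle, Optimization Methods and Software, 36(4), 2021, 773-810.

[24] J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, Journal of Machine Learning Research, 12, 2011, 2121-2159.
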